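\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Res}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\Ball}{\mathcal B}

\begin{document}
\title{Limits of the Full Multigrid Work Estimate for Eigenvalue Problems with a Nonlocal Lipschitz Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the work estimate for the full multigrid method of Jia, Xie, Xie and Xu can be improved under its own assumptions. We consider the Laplacian on a convex polytope in $\mathbb R^d$, $d=2,3$, and linear elements on quasi-uniform meshes. The nonlinearity is a possibly nonlocal operator with Lipschitz constant $L$, known only through evaluations. An evaluation on a mesh of size $h$ with $N$ unknowns costs $N$, and all other operations are free. For large $L$ and small $h$, the least work for an eigenvalue error $h^2$ is $\exp(\Theta(L^d))N$, even for randomized algorithms. For an energy error $h$ it is $\exp(\Theta(L^d))\sqrt N+O(N)$. For fixed $L$ and $\vartheta\to\infty$ simultaneous evaluations, an energy error $h$ takes $(1+o(1))\log N/\log\log\vartheta+O(1)$ rounds. The examples behind the lower bounds are nonlocal, and the bounds are not claimed for pointwise nonlinearities.
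\end{abstract}

\section{Introduction}
The Gross-Pitaevskii, Hartree-Fock and Kohn-Sham models lead to eigenvalue problems with a nonlinear term, which is nonlocal in the last two cases. A linear boundary value problem needs one load vector, whereas a nonlinear term has to be assembled again whenever the approximation changes. It is natural to ask how much of this work is unavoidable.

The multilevel correction method \cite{LinXie,Xie} confines the nonlinear iteration to a coarse space $V_H$ augmented by one fine function. Jia, Xie, Xie and Xu \cite{JXXX} combined it with multigrid iterations. They obtained the optimal energy error with work
\begin{equation}\label{source}
\mathcal O\Big(\big(1+\frac{\varpi}{\vartheta}\big)N_n+M_H\log N_n+M_{h_1}\Big)
\end{equation}
on each of $\vartheta$ computing nodes. Here $N_n$ is the dimension of the finest space, $M_H$ and $M_{h_1}$ are the costs of the small eigenvalue problems, and $\varpi$ is the number of nonlinear iterations in a correction step, expected there to be at most three. The analysis uses the nonlinearity only through a Lipschitz bound (Assumption A) and two a priori estimates (Assumptions B1 and B2). Later improvements use more structure. Tensor assembling removes the product $\varpi N_n$ for the cubic nonlinearity \cite{XieXuZhang}, a Newton scheme needs one linear problem per level \cite{XuXieYue}, and sharper contraction rates are known for linear eigenvalue problems \cite{Dang}.

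Our aim is to find what any algorithm can achieve under Assumptions A, B1 and B2. We treat the Laplacian on a convex polytope and regard the nonlinearity as an operator known only through evaluations. We also require it to be small in $L^2$ and the eigenpair to obey a residual error bound. Let $L$ be the constant in Assumption A. A coarse space with $\dim V_H\asymp L^d$ is then enough for the method of \cite{JXXX}. Counting only the assembling work, we prove the following for sufficiently small $h_n$.
\begin{enumerate}
\item For large $L$, the least work for the eigenvalue error $h_n^2$ is $\exp(\Theta(L^d))N_n$. At this accuracy the product $\varpi N_n$ cannot be removed, and its coefficient is exponential in $\dim V_H$.
\item For large $L$ and the energy error $h_n$, the least work is $\exp(\Theta(L^d))\sqrt{N_n}+\mathcal O(N_n)$. So the factor $N_n$ multiplying the nonlinear cost can be lowered to $\sqrt{N_n}$, and no further.
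\item The factor $\log N_n$ is almost entirely sequential. For large $L$, the energy error $h_n$ takes $\exp(\Theta(L^d))\log N_n$ rounds, even with $\exp(cL^d)$ evaluations per round. For fixed $L$ and $\vartheta\to\infty$ evaluations per round, it takes
\[
(1+o(1))\frac{\log N_n}{\log\log\vartheta}+\mathcal O(1)\quad\text{rounds}.
\]
\end{enumerate}
The lower bounds allow randomization and free Jacobians. Their examples are nonlocal, so they do not conflict with results for the Gross-Pitaevskii equation.

The closest lower bounds known to us concern Brouwer fixed points in finite dimensions. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Randomized and Euclidean versions are in \cite{Babichenko,Rubinstein}, and our formula for the path map is also in the spirit of \cite{LinSternfeld}. Parallel rounds are studied in \cite{Nemirovski} for convex optimization, and in \cite{BranzeiLi}, with instances of shrinking scale, for fixed points in fixed dimension. Exponential sample bounds for learning a whole Lipschitz operator are given in \cite{KLM}. None of these works charges an evaluation according to its mesh or imposes estimates such as B1 and B2. The main new step here is a multilevel construction in which each path is visible only to sufficiently fine finite element functions, while every discrete eigenpair remains uniformly stable. The square root in the upper bound of item 2 comes from the two-grid idea \cite{Xu,XuZhou}.

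The paper is arranged as follows. Section 2 gives the finite element setting, the assumptions and the cost model. The examples and lower bounds are in Section 3. Section 4 presents an algorithm which attains them, and the last section contains some concluding remarks.

\section{Finite element method and cost model}
Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded convex polytope, $V=H_0^1(\Omega)$, $\|v\|_a=\|\nabla v\|_0$ and $A=-\Delta$. For a map $f:V\to L^2(\Omega)$ we consider the problem: Find $(\lambda,u)\in\mathbb R\times V$ such that
\begin{equation}\label{problem}
Au+f(u)=\lambda u,\qquad \|u\|_0=1 .
\end{equation}
The $L^2$-orthonormal eigenpairs of $A$ are $(\mu_i,\phi_i)$, with $\mu_1<\mu_2\le\cdots$ and $\mu_i\asymp i^{2/d}$. We put $B=A-\mu_1$.

Let $V_0\subset V_1\subset\cdots\subset V$ be linear finite element spaces on nested, shape-regular, quasi-uniform simplicial meshes. The mesh sizes are $h_k=\beta^{-k}h_0$ with $\beta>1$, and $N_k=\dim V_k\asymp h_k^{-d}$. For a closed subspace $S\subset V$, let $P_S$ be the Ritz projection, write $P_k=P_{V_k}$, and set
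\[
\eta_a(S)=\sup_{\|g\|_0=1}\|(I-P_S)A^{-1}g\|_a .
\]
We use the standard estimates \cite{BabuskaOsborn,BrennerScott}
\begin{gather*}
\eta_a(V_k)\le Ch_k,\qquad \|(I-P_S)v\|_0\le\eta_a(S)\|(I-P_S)v\|_a,\\
|\mu_{1,k}-\mu_1|+\|\phi_{1,k}-\phi_1\|_0+h_k\|\phi_{1,k}-\phi_1\|_a\le Ch_k^2,
\end{gather*}
where $(\mu_{1,k},\phi_{1,k})$ is the first normalized eigenpair of $A$ in $V_k$. The positive constants $c,C$ depend only on $\Omega$ and the mesh sequence.

We fix a large constant $K$ and then small constants $r,\sigma,c_0$, in this order and with the same dependence. The constants in (\ref{taylor}), (\ref{schatz}), Lemmas \ref{basic} and \ref{saturation} and Subsection \ref{multilevel} do not depend on these four, so the choice is not circular. Given $L\ge1$, let $V_H$ be the coarsest space of the sequence with $LH\le c_0$. Thus $\dim V_H\asymp L^d$.

For $z=(\mu,v)$ put $\|z\|=|\mu|+\|v\|_a$ and
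\[
\Res_f(z)=\Big(Av+f(v)-\mu v,\ \tfrac12(\|v\|_0^2-1)\Big),\qquad
\|(g,s)\|_{S'}=\sup_{0\ne\psi\in S}\frac{\langle g,\psi\rangle}{\|\psi\|_a}+|s| .
\]
Let $\U(S)$ and $\U'(S)$ consist of the $z\in\mathbb R\times S$ at distance at most $r$ and $r/2$, respectively, from $(\mu_1,\phi_1)$. A \emph{Galerkin pair in $S$} is a $z\in\U(S)$ with $\|\Res_f(z)\|_{S'}=0$. This convention selects the desired eigenpair.

\medskip\noindent\textbf{Assumption A}: For all $v,w,\psi\in V$,
\[
|(f(v)-f(w),\psi)|\le L\|v-w\|_0\|\psi\|_a .
\]

\noindent\textbf{Assumptions B1 and B2}: Let $Y=V$ (B1) or $Y=V_k\supset V_H$ (B2). There is a unique Galerkin pair $(\lambda_Y,u_Y)$ in $Y$. Every finite dimensional $S$ with $V_H\subset S\subset Y$ contains a Galerkin pair, and every such pair $(\mu,v)$ satisfies
\begin{equation}\label{B}
\begin{aligned}
\|u_Y-v\|_a&\le(1+C_u\eta_a(S))\|(I-P_S)u_Y\|_a,\\
|\lambda_Y-\mu|+\|u_Y-v\|_0&\le C_u\eta_a(S)\|u_Y-v\|_a .
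\end{aligned}
\end{equation}

\noindent\textbf{Assumption S}: We have $\|f(v)\|_0\le\sigma$ for all $v$, and (\ref{problem}) has a solution $z^*=(\lambda,u)\in\U(V)$ with
\[
\|z-z^*\|\le K\|\Res_f(z)\|_{V'},\qquad\forall z\in\U(V).
\]

Assumptions A, B1 and B2 are those of \cite{JXXX} in the form used in its proofs. (The printed Assumption A has $\|v\|_a$ in place of $\|\psi\|_a$, and B2 is applied only to spaces containing $V_H$.) Adding Assumption S can only strengthen a lower bound. We denote by $\mathcal F_L$ the class of maps satisfying all four assumptions, with $C_u=CL$ as in Lemma \ref{lift}.

Since $\mu_1$ is simple, $\mathcal L(\nu,y)=(By-\nu\phi_1,(y,\phi_1))$ is an isomorphism from $\mathbb R\times V$ onto $V'\times\mathbb R$. For $z=(\mu,v)$ and $z'=(\mu',v')$ in $\U(V)$, direct expansion gives
\begin{equation}\label{taylor}
\|\Res_0(z)-\Res_0(z')-\mathcal L(z-z')\|_{V'}\le Cr\|z-z'\| .
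\end{equation}
If $z,z'\in\U(S)$, splitting the test function as $P_S\psi+(I-P_S)\psi$ gives
\begin{equation}\label{schatz}
\begin{aligned}
\|\Res_f(z)-\Res_f(z')\|_{V'}\le{}&\|\Res_f(z)-\Res_f(z')\|_{S'}\\
&+\eta_a(S)\big(C\|z-z'\|+\|f(v)-f(v')\|_0\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{basic}
Let $S\supset V_H$ be a closed subspace of $V$. Then
\begin{equation}\label{linear}
\|z-z'\|\le C\|\Res_0(z)-\Res_0(z')\|_{S'},\qquad\forall z,z'\in\U(S).
\end{equation}
If $f$ satisfies Assumption A and $\|f(\cdot)\|_0\le\sigma$, every Galerkin pair in $S$ is within $r/4$ of $(\mu_1,\phi_1)$, and one exists when $\dim S<\infty$.
\end{lemma}
\begin{proof}
Inequality (\ref{linear}) follows from (\ref{taylor}) and (\ref{schatz}) with $f=0$. The pair $z_S=(\mu_1,P_S\phi_1)$ is within $Cc_0$ of $(\mu_1,\phi_1)$, and $\|\Res_0(z_S)\|_{S'}\le Cc_0$. By (\ref{linear}), a Galerkin pair is within $C(\sigma+c_0)\le r/4$ of $(\mu_1,\phi_1)$.

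The splitting used for (\ref{schatz}) also shows that the Galerkin restriction $\mathcal L_S$ of $\mathcal L$ has a uniformly bounded inverse. The continuous map $\Phi(z)=z-\mathcal L_S^{-1}\Res_f(z)$ satisfies $\|\Phi(z)-z_S\|\le C(r\|z-z_S\|+\sigma+c_0)$. It therefore preserves the ball of radius $r/2$ about $z_S$, and Brouwer's theorem applies.
\end{proof}

The next lemma uses the iterated Galerkin device of Sloan \cite{Sloan}.

\begin{lemma}\label{lift}
Let Assumptions A and S hold, and let $V_H\subset S\subset Y$. Suppose a Galerkin pair $z_Y$ in $Y$ satisfies
\begin{equation}\label{stable}
\|z-z_Y\|\le2K\|\Res_f(z)\|_{Y'},\qquad\forall z\in\U(Y).
\end{equation}
Then (\ref{B}) holds with $C_u=CL$. In particular, Assumption B1 holds. Moreover,
\begin{equation}\label{super}
\|z-(\lambda,P_Su)\|\le C\big(\|\Res_f(z)\|_{S'}+L\eta_a(S)^2\big),\qquad\forall z\in\U'(S).
\end{equation}
\end{lemma}
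\begin{proof}
Write $\eta=\eta_a(S)$. For $z=(\mu,v)\in\U'(S)$ put
\[
\widehat v=A^{-1}(\mu v-f(v)),\qquad w=v+(P_Y-P_S)\widehat v .
\]
Then $P_Sw=v$, $\|w-v\|_a\le C\eta$ and $(\mu,w)\in\U(Y)$. On $Y$ the functional $A(w-\widehat v)$ equals $A(v-P_S\widehat v)$, whose norm is at most $\|\Res_f(z)\|_{S'}$. Assumption A, (\ref{stable}) and $\|w-v\|_0\le\eta\|w-v\|_a$ now give
\[
\|(\mu,w)-z_Y\|\le C\big(\|\Res_f(z)\|_{S'}+L\eta\|w-v\|_a\big).
\]
Taking $Y=V$ and applying $P_S$ proves (\ref{super}).

Let $z$ be a Galerkin pair and $\delta=\|(I-P_S)u_Y\|_a$. Since $\|w-v\|_a\le\delta+\|w-u_Y\|_a$ and $L\eta\le Cc_0$, we obtain
\begin{equation}\label{sloan}
\|(\mu,w)-z_Y\|\le CL\eta\delta,\qquad\|w-v\|_0\le C\eta\delta .
\end{equation}
Both estimates in (\ref{B}) follow, because $u_Y-v=(I-P_S)u_Y+P_S(u_Y-w)$ and $\delta\le\|u_Y-v\|_a$.
\end{proof}

\begin{remark}
The scheme of \cite{JXXX} works on $\mathcal F_L$ with this $V_H$. Suppose a correction step on level $k$ starts from a Galerkin pair with energy error $E$, and its multigrid iteration has rate $\theta\le1/2$. By (\ref{sloan}) with $Y=V$, the auxiliary solution $P_kw$ has error at most $Cc_0E+Ch_k$. By (\ref{B}), the new error is at most $(\theta+Cc_0)E+Ch_k$. A fixed number of steps per level thus gives the error $Ch_n$.
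\end{remark}

We also need a lower bound for the approximation error (cf. \cite{LinXieXu}), uniform over a space of eigenfunctions. For $D\ge1$ put
\[
X=\operatorname{span}\{\phi_2,\dots,\phi_{D+1}\},\qquad X_1=X+\operatorname{span}\{\phi_1\},\qquad\Lambda=\sqrt{\mu_{D+1}}\asymp D^{1/d}.
\]

\begin{lemma}\label{saturation}
If $\Lambda h_k\le c$, then $\|y-v\|_0\ge ch_k^2\|Ay\|_0$ for all $y\in X_1$ and $v\in V_k$.
\end{lemma}
\begin{proof}
Let $\bar g$ be the elementwise mean of $g=Ay$. On each simplex $E$, let $\psi_E\in H_0^2(E)$ be the squared product of the barycentric coordinates, scaled to have mean one. Put $\psi=\sum_E\bar g|_E\psi_E$. Then
\[
\|\psi\|_0+h_k^2\|\Delta\psi\|_0\le C\|\bar g\|_0,\qquad(\bar g,\psi)=\|\bar g\|_0^2,\qquad(g,\psi)=-(y-v,\Delta\psi).
\]
Hence $\|g\|_0\le Ch_k^{-2}\|y-v\|_0+C\|g-\bar g\|_0$. The last term is at most $Ch_k\|\nabla g\|_0\le C\Lambda h_k\|g\|_0$ and can be absorbed.
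\end{proof}

Now we state the cost model. An \emph{evaluation on level $k$} chooses $v\in V_k$ and returns the load vector of $f(v)$ on $V_k$. As in \cite{JXXX}, it costs $N_k$. All other operations, including linear solves, are free. A \emph{round} consists of at most $\vartheta$ evaluations on arbitrary levels, chosen from the answers of earlier rounds. In the lower bounds we let an evaluation return the whole germ of $f$ at $v$, and hence every derivative that exists there.

An algorithm may be randomized. For each $f\in\mathcal F_L$ it must achieve error at most $\varepsilon$ with probability at least $2/3$. The error is one of
\begin{equation}\label{errors}
|\lambda-\widetilde\lambda|,\qquad\|u-\widetilde u\|_0,\qquad\|u-\widetilde u\|_a .
\end{equation}
We write ${\rm Work}(\varepsilon)$ and ${\rm Rounds}(\varepsilon,\vartheta)$ for the least possible worst-case total cost and number of rounds.

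\section{Lower bounds for nonlinear eigenvalue problem}
In this section we first hide the fixed point of one map on $X$. We then nest many such maps and turn the result into a member of $\mathcal F_L$. The space $X$ carries the inner product $\langle x,y\rangle=(Bx,y)$, whose norm $|\cdot|$ is equivalent to $\|\cdot\|_a$ uniformly in $D$.

\subsection{One hidden step}
A \emph{block of ratio $\kappa$} is a Lipschitz map $g:X\to X$ together with a point $\xi$, $|\xi|+\kappa\le1$, such that
\begin{equation}\label{block}
\begin{gathered}
g(x)=0\ \text{ if }|x|\ge1,\qquad g(x)=\xi\ \text{ if }|x-\xi|\le\kappa,\\
|x-\xi|\le201|x-g(x)|,\qquad\forall x\in X.
\end{gathered}
\end{equation}
Consider deterministic procedures which query the germ of $g$ at $\vartheta$ points per round. A random block has \emph{delay $(M,\pi)$} if each such procedure queries a point of $\{|x-\xi|\le\kappa\}$ in its first $M$ rounds with probability at most $\pi$.

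We fix a \emph{code} of $n_D=\lfloor\exp(D/400)\rfloor$ unit vectors in $X$ whose pairwise inner products have modulus at most $0.1$. Such a code exists by a union bound, since by Hoeffding's inequality two normalized random sign vectors violate the condition with probability at most $2\exp(-D/200)$.

\begin{lemma}\label{short}
There are absolute constants $\kappa_0,C_1$ with $C_1\kappa_0\le1/2$ such that, for $0<\kappa\le\kappa_0$, there is a random block of ratio $\kappa$, Lipschitz constant $C_1\kappa$ and delay $(1,\vartheta/n_D)$.
\end{lemma}
\begin{proof}
Take a smooth cutoff $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Choose $b$ uniformly from the code, and put $\xi=2\kappa b$ and $g=\nabla\big(\chi(|x|)\langle\xi,x\rangle\big)$. Then ${\rm Lip}(g)\le C_1\kappa$. For $\kappa\le1/6$ we have $g=\xi$ on $\{|x-\xi|\le\kappa\}$, and for $C_1\kappa\le1/2$ we have $|x-\xi|\le2|x-g(x)|$. The $n_D$ possible balls are disjoint, which gives the delay.
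\end{proof}

\begin{lemma}\label{long}
Let $D$ exceed an absolute constant, $M=\lfloor\exp(D/2000)\rfloor$ and $\vartheta\le M$. There is a random block of ratio $1/200$ with $|\xi|=1/2$, an absolute Lipschitz constant and delay $(M,1/8)$.
\end{lemma}
\begin{proof}
\emph{The path.} Take $2M$ disjoint groups of $n'=\lfloor n_D/(2M)\rfloor$ code vectors, and choose $b_i$ uniformly and independently from the $i$-th group. Let $\gamma$ be the piecewise linear path with $\gamma(0)=0$ and $\gamma(i)=b_i$, extended by constants outside $[0,2M]$. It is $2$-Lipschitz, and
\begin{equation}\label{separate}
|\gamma(t)-\alpha\gamma(t')|\ge\tfrac15\min\{t-t',1\},\qquad0\le t'\le t\le2M,\quad0\le\alpha\le1 .
\end{equation}
Indeed, the vector on the left is $\sum a_ib_i$ with at most four nonzero coefficients. The corresponding Gram matrix is at least $0.7I$, so the norm is at least $0.4\sum|a_i|$. For $j\ge1$, the sum $\sum_{i\ge j}a_i$ is at least the length of $[t',t]\cap[j-1,j]$. For some $j$ this length is at least $\frac12\min\{t-t',1\}$.

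\emph{The map.} Let $\varrho(x)$ be the distance from $x$ to the path, and let
\[
I(x)=\{t\in[0,2M]:\ |x-\gamma(t)|\le0.04\}.
\]
By (\ref{separate}), $I(x)$ has diameter at most $0.4$. For $\varrho(x)<0.035$ define
\[
s(x)=\frac{\int_0^{2M}t\,w_t(x)\,dt}{\int_0^{2M}w_t(x)\,dt},\qquad w_t(x)=(0.04-|x-\gamma(t)|)_+ .
\]
Then $|s(x)-t|\le0.4$ for $t\in I(x)$, and the denominator has an absolute positive lower bound. In the identity
\[
(s(x')-s(x))\int w_t(x')\,dt=\int(t-s(x))(w_t(x')-w_t(x))\,dt,
\]
only $|t-s(x)|\le1$ contributes when $x'$ is close to $x$. So $s$ is locally Lipschitz with an absolute constant.

Let $\omega$ equal $1$ on $[0,0.01]$ and $-1$ on $[0.02,\infty)$. Let $\chi$ equal $1$ on $[0,0.02]$ and $0$ on $[0.03,\infty)$. Both are affine in between. Define
\[
\widetilde g(x)=\chi(\varrho(x))\,\gamma\big(s(x)+\omega(\varrho(x))\big),
\]
with $\widetilde g=0$ where $\varrho\ge0.03$. This map has an absolute Lipschitz constant.

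\emph{The displacement.} We claim that $\widetilde g(x)=b_{2M}$ or $|x-\widetilde g(x)|\ge0.01$. Let $\gamma(t)$, $t\in[0,2M]$, be a point of the path nearest to $x$.
\begin{itemize}
\item Suppose $\varrho\ge0.03$, or $0.01\le\varrho\le0.02$, or $0.02\le\varrho\le0.03$ and $s\le1$. Then $\widetilde g(x)$ lies on the path, so $|x-\widetilde g(x)|\ge\varrho\ge0.01$.
\item Suppose $0.02\le\varrho\le0.03$ and $s>1$. Then $0<s-1\le t-0.6$, and (\ref{separate}) gives $|x-\widetilde g(x)|\ge0.12-0.03$.
\item Suppose $\varrho\le0.01$. If $s+1\ge2M$, then $\widetilde g(x)=b_{2M}$. Otherwise $t+0.6\le s+1<2M$, and (\ref{separate}) gives $|x-\widetilde g(x)|\ge0.12-0.01$.
\end{itemize}
Since $|\widetilde g-b_{2M}|\le2$, it follows that $|x-b_{2M}|\le201|x-\widetilde g(x)|$. If $|x-b_{2M}|\le0.01$, then $s\ge2M-0.4$ and $\widetilde g(x)=b_{2M}$. Hence $g(x)=\frac12\widetilde g(2x)$ and $\xi=\frac12b_{2M}$ satisfy (\ref{block}) with $\kappa=1/200$.

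\emph{The delay.} Say that $x$ \emph{touches} a code vector $b$ if $|x|\le1.1$ and $\langle x,b\rangle\ge0.4$. If $x$ touches $m$ vectors, summing gives $0.4m\le1.1\sqrt{m+0.1m^2}$, so $m\le31$. If $I(x)$ contains some $t\ge i+\frac12$ for an integer $i\ge0$, then $x$ touches some $b_{i'}$ with $i'>i$. To see this, take an integer $i'>i$ nearest to $t$, for which $\langle\gamma(t),b_{i'}\rangle\ge0.45$. Not touching is an open condition. Therefore, if $x$ touches no $b_{i'}$ with $i'>i$, the germ of $\widetilde g$ at $x$ is that of the map built from $b_1,\dots,b_{i+2}$ alone.

Call round $j\le M$ \emph{bad} if one of its queries touches some $b_{i'}$ with $i'>2j-2$. If no earlier round is bad, the queries of round $j$ are given by fixed functions of $b_1,\dots,b_{2j-2}$. So $j$ is the first bad round with probability at most $31\vartheta/n'$. A query within $0.01$ of $b_{2M}$ makes its round bad. Finally, $n_D\ge M^5$ gives $31M\vartheta/n'\le1/8$ for large $D$.
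\end{proof}

We call the blocks of Lemmas \ref{short} and \ref{long} \emph{short} and \emph{long}, respectively.

\subsection{Multilevel construction of the nonlinearity}\label{multilevel}
Take independent blocks $(g_j,\xi_j)$, $j=1,\dots,J$, all short or all long, with ratio $\kappa$ and Lipschitz constant $C_g$. Put
\begin{gather*}
\rho_0=\frac{\sigma\min\{1,\sqrt{\mu_1}\}}{4L},\qquad\rho_j=\kappa^j\rho_0,\qquad x_0=0,\qquad x_j=x_{j-1}+\rho_{j-1}\xi_j,\\
\Ball_j=\{x:|x-x_j|\le\rho_j\},\qquad G_j(x)=\sum_{i=1}^j\rho_{i-1}\,g_i\Big(\frac{x-x_{i-1}}{\rho_{i-1}}\Big).
\end{gather*}
The balls are nested, $G_j=x_j$ on $\Ball_j$, and the $i$-th term vanishes outside $\Ball_{i-1}$. On $\Ball_{i-1}\setminus\Ball_i$ only the $i$-th term varies. Cutting a segment at the boundaries of the balls shows that ${\rm Lip}(G_j)\le C_g$, and hence $|G_j|\le C_g\rho_0$.

For $x\notin\Ball_j$ with $j\ge1$, let $i\ge1$ be the first index with $x\notin\Ball_i$. Then (\ref{block}) gives $|x-x_j|\le2|x-x_i|\le402|x-G_j(x)|$. The outer inequality is trivial on $\Ball_j$, so it holds on all of $X$.

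Now suppose $|\bar x-G_j(\bar x)|\le\rho_j/804$. Then $\bar x\in\Ball_j$, so $G_j(\bar x)=x_j$ and $|\bar x-x_j|\le\rho_j/804$. We obtain
\begin{equation}\label{regular}
|x-\bar x|\le805\,\big|(x-G_j(x))-(\bar x-G_j(\bar x))\big|,\qquad\forall x\in X .
\end{equation}
This is clear on $\Ball_j$. Outside $\Ball_j$, the norm on the right is at least $|x-x_j|/804$, while $|x-\bar x|\le\frac{805}{804}|x-x_j|$. For $j=0$, and for short blocks, (\ref{regular}) holds for every $\bar x$ because ${\rm Lip}(G_j)\le1/2$.

Let $Q$ be the $L^2$ projection onto $X$, and let $\zeta(v)$ be the $L^2$ distance from $v$ to $X_1$. Expansion in eigenfunctions gives, for $v\in V$ and $x\in X$,
\begin{equation}\label{norms}
\max\{|Qv|,\Lambda\zeta(v)\}\le\min\{\|v\|_a,\Lambda\|v\|_0\},\quad\|Bx\|_{V'}\le|x|,\quad\|Bx\|_0\le\Lambda|x| .
\end{equation}
We shall define $G:X\times[0,\infty)\to X$ and a constant $C_G\ge C_g$ such that
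\begin{equation}\label{lip}
|G(x,t)-G(x',t')|\le C_G(|x-x'|+\Lambda|t-t'|),\qquad4C_G\Lambda\le L .
\end{equation}

\emph{Short blocks.} We take $D$ so large that $\kappa:=L/(4C_1\Lambda)\le\kappa_0$, and put $G(x,t)=G_J(x)$ and $C_G=C_1\kappa$.

\emph{Long blocks.} Here the $j$-th block is switched on only when $\zeta(v)$ is small, and the switches are placed between the discrete eigenfunctions. Suppose $\Lambda\le L$. For $h_k\le H$, Lemma \ref{saturation} applied to the projection of $\phi_{1,k}$ onto $X_1$ shows that
\[
\tau_k:=\zeta(\phi_{1,k})\asymp h_k^2 .
\]
So every interval $[s,2s]$ contains at most $C$ of these numbers. Consequently there is a constant $q\in(1,2]$ such that every $[s,2s]$ has a subinterval $[t/q,q^2t]$ containing none of them. Apply this to $s=c_1\rho_j/\Lambda$, where $c_1\le1/4$ is fixed below, and call the resulting number $t_j$. Let $\chi_j$ be $1$ on $[0,t_j]$, $0$ on $[qt_j,\infty)$ and affine in between. Put
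\[
G(x,t)=\sum_{j=1}^J\chi_j(t)\big(G_j(x)-G_{j-1}(x)\big).
\]
The intervals $[t_j,qt_j]$ are disjoint. On the $j$-th one, $G(\cdot,t)$ is a convex combination of $G_{j-1}$ and $G_j$. Outside them it equals one of $G_0,\dots,G_J$. Since $|G_j-G_{j-1}|\le C_g\rho_{j-1}$, the first inequality of (\ref{lip}) holds with $C_G=\max\{1,C_g/(\kappa(q-1)c_1)\}$, which is independent of $D$. For $L$ above a constant $L_0$, we take the largest $D$ with $4C_G\Lambda\le L$. Then $D\asymp L^d$, and Lemma \ref{long} applies.

In both cases, write $\alpha_x=(1-\|x\|_0^2)^{1/2}$ and, for $\varsigma\in\{-1,0,1\}$, define
\begin{equation}\label{hard}
\begin{gathered}
u=\alpha_{x_J}\phi_1+x_J,\qquad\ell(v)=\varsigma\sigma\big(\rho_J/\Lambda-\|v-u\|_0\big)_+,\\
f_\varsigma(v)=-BG(Qv,\zeta(v))+\ell(v)v .
\end{gathered}
\end{equation}

\begin{theorem}\label{member}
Every map (\ref{hard}) belongs to $\mathcal F_L$. Its eigenfunction is $u$, and its eigenvalue is $\lambda=\mu_1+\varsigma\sigma\rho_J/\Lambda$.
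\end{theorem}
\begin{proof}
Write $f=f_\varsigma$. Since $\rho_J/\Lambda\le1/4$, the map $v\mapsto\ell(v)v$ is bounded by $\sigma/2$ and is $2\sigma$-Lipschitz in $L^2$. Also $\|BG\|_0\le\Lambda C_G\rho_0\le\sigma/2$. Together with (\ref{norms}) and (\ref{lip}), this gives Assumption A and
\begin{equation}\label{extra}
\|f(v)\|_0\le\sigma,\qquad\|f(v)-f(v')\|_0\le L\|v-v'\|_a .
\end{equation}
From $G(Qu,\zeta(u))=x_J$ and $Bu=Bx_J$, we see that $(\lambda,u)$ solves (\ref{problem}). It is within $C\sigma$ of $(\mu_1,\phi_1)$.

\emph{Assumption S.} Call $v'$ \emph{regular} if $G(\cdot,\zeta(v'))=G_j$ for some $j$ and (\ref{regular}) holds with $\bar x=Qv'$. The function $u$ is regular. Take $z=(\mu,v)$ and $z'=(\mu',v')$ in $\U(V)$ with $v'$ regular, and put
\[
e=v-v',\qquad y=e-\big(G(Qv,\zeta(v))-G(Qv',\zeta(v'))\big).
\]
As $e-y\in X$, we have $\Lambda|\zeta(v)-\zeta(v')|\le\Lambda\zeta(y)\le\|y\|_a$. Then (\ref{regular}) and (\ref{lip}) give
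\[
|Qe|\le805(|Qy|+C_G\|y\|_a),\qquad|e-y|\le C_G(|Qe|+\|y\|_a).
\]
Hence $\|e\|_a\le C\|y\|_a$. Since $\mathcal L(0,x)=(Bx,0)$ on $X$, (\ref{taylor}) implies
\[
\|\Res_f(z)-\Res_f(z')-\mathcal L(\mu-\mu',y)\|_{V'}\le C(r+\sigma)\|z-z'\| .
\]
For $K$ large and $r,\sigma$ small, we conclude that
\begin{equation}\label{two}
\|z-z'\|\le K\|\Res_f(z)-\Res_f(z')\|_{V'} .
\end{equation}
The choice $z'=(\lambda,u)$ proves Assumption S, and B1 follows from Lemma \ref{lift}.

\emph{Assumption B2.} Let $(\bar\lambda,\bar u)$ be a Galerkin pair in $V_k\supset V_H$. It suffices to show that $\bar u$ is regular. Then (\ref{two}), (\ref{schatz}) and (\ref{extra}) give (\ref{stable}) for $Y=V_k$, and Lemmas \ref{basic} and \ref{lift} give B2. For short blocks every function is regular, so we consider long blocks.

Put $x=G(Q\bar u,\zeta(\bar u))$, so that $\|Ax\|_0\le C\|Bx\|_0\le C\sigma$. The pair $(\bar\lambda-\ell(\bar u),\bar u)$ is a Galerkin pair for the constant map $-Bx$. We compare it with $(\mu_{1,k},\alpha_x\phi_{1,k}+P_kx)\in\U(V_k)$. The residual of the latter on $V_k$, for the same constant map, is
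\[
\Big(\mu_1x-\mu_{1,k}P_kx,\ \ \alpha_x(\phi_{1,k},P_kx)+\tfrac12(\|P_kx\|_0^2-\|x\|_0^2)\Big).
\]
Its norm is at most $C\sigma h_k^2$, because $(\phi_1,x)=0$ and $\|x-P_kx\|_0\le C\sigma h_k^2$. By (\ref{linear}),
\begin{equation}\label{frozen}
\|\bar u-\alpha_x\phi_{1,k}-x\|_0\le C\sigma h_k^2 .
\end{equation}
Thus $|\zeta(\bar u)-\tau_k|\le C\sigma\tau_k$, and $\tau_k/q\le\zeta(\bar u)\le q\tau_k$ for small $\sigma$. By the choice of the switches, $\zeta(\bar u)$ lies in none of the intervals $[t_i,qt_i]$. So $G(\cdot,\zeta(\bar u))=G_j$ for some $j$. If $j=0$, then $\bar u$ is regular. If $j\ge1$, then $\zeta(\bar u)\le t_j$, and (\ref{frozen}) gives
\[
|Q\bar u-G_j(Q\bar u)|\le\Lambda\|\bar u-\alpha_x\phi_1-x\|_0\le C\Lambda h_k^2\le C\Lambda\zeta(\bar u)\le Cc_1\rho_j .
\]
The last $C$ does not depend on $c_1$. We fix $c_1$ with $Cc_1\le1/804$, and then $\bar u$ is regular.
\end{proof}

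\subsection{Lower estimate of the computational work}
Given $\varepsilon$, we take $J$ to be the largest integer with
\begin{equation}\label{J}
\sigma\rho_0\kappa^J/\Lambda>\varepsilon .
\end{equation}
Run an algorithm on $f_0$, and count its output function, if any, as one more query in one more round. Say that it \emph{hits} if $Qv\in\Ball_J$ for some query $v$.

\begin{lemma}\label{hit}
If $J\ge1$, an algorithm with error $\varepsilon$ in any of the senses (\ref{errors}) hits with probability greater than $1/4$. The probability is taken over the blocks and the random choices of the algorithm.
\end{lemma}
\begin{proof}
An output within $\varepsilon$ of $u$ in either norm has $Q\widetilde u\in\Ball_J$, by (\ref{norms}) and (\ref{J}). For the eigenvalue, note that $f_{-1},f_0,f_1$ have the same germ wherever $Qv\notin\Ball_J$. Without a hit, the outputs for $f_{\pm1}$ agree, while their eigenvalues differ by more than $2\varepsilon$. If the probability of a hit were at most $1/4$, the average success probability over both signs would be at most $5/8<2/3$.
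\end{proof}

By averaging, it is enough to bound the probability of a hit for deterministic algorithms.

\begin{theorem}\label{work}
For $L\ge L_0$, $0<\varepsilon\le cL^{-3}$ and each error in (\ref{errors}),
\[
{\rm Work}(\varepsilon)\ge\exp(cL^d)\,\varepsilon^{-d/2}.
\]
\end{theorem}
\begin{proof}
We use long blocks. Since $\rho_0/\Lambda\asymp L^{-2}$, we have $J\ge2$ and $\rho_J/\Lambda\le C\varepsilon$. Reveal the first $J-1$ blocks to the algorithm. Call a query $v$ \emph{informative} if
\[
Qv\in\Ball_{J-1}\quad\text{and}\quad\zeta(v)\le\rho_J/\Lambda .
\]
As $qt_J\le\rho_J/\Lambda$, all other answers are independent of the last block.

Let $v\in V_k$ be informative. Then $Qv\in\Ball_1$, so $|Qv|\ge\rho_0/4$. The projection $y$ of $v$ onto $X_1$ therefore satisfies $\|Ay\|_0\ge c/L$. Lemma \ref{saturation}, applied in the finer of $V_k$ and $V_H$, gives
\[
cL^{-1}\min\{h_k,H\}^2\le\zeta(v)\le C\varepsilon .
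\]
Since $H\asymp1/L$ and $\varepsilon\le cL^{-3}$, this forces $h_k^2\le CL\varepsilon$. Each informative evaluation thus costs at least $c(L\varepsilon)^{-d/2}$.

Suppose the work is less than $cM(L\varepsilon)^{-d/2}$. Then there are at most $M-1$ informative evaluations. By Lemma \ref{long}, with probability at least $7/8$ neither they nor the output have their projection in $\Ball_J$. Noninformative evaluations lie outside the support of $\ell$, since $\|v-u\|_0\le\rho_J/\Lambda$ implies that $v$ is informative. So, on this event, the runs on $f_{-1},f_0,f_1$ agree and the output function has error greater than $\varepsilon$. As in the proof of Lemma \ref{hit}, the success probability is below $2/3$ for some instance.

Hence ${\rm Work}(\varepsilon)\ge cM(L\varepsilon)^{-d/2}$. Since $M\ge\exp(cL^d)$, the power of $L$ is absorbed for $L\ge L_0$.
\end{proof}

\begin{theorem}\label{rounds}
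Let $0<\varepsilon\le cL^{-3}$. For each error in (\ref{errors}) the following hold.
\begin{enumerate}
\item[(a)] If $L\ge L_0$ and $\vartheta\le\exp(cL^d)$, then
\[
{\rm Rounds}(\varepsilon,\vartheta)\ge\exp(cL^d)\log(1/\varepsilon).
\]
\item[(b)] If $L\ge1$ and $\Gamma:=\log(L^{-d}\log\vartheta)$ exceeds a constant $\Gamma_0$, then
\[
{\rm Rounds}(\varepsilon,\vartheta)\ge\frac{d\log(1/(L^2\varepsilon))}{\Gamma+C}-C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose the blocks have delay $(M,\pi)$. Let $T_j$ be the first round with a query satisfying $Qv\in\Ball_j$, or $\infty$ if there is none. Outside $\Ball_j$ the answers depend only on the first $j$ blocks. Hence these blocks determine $T_j$ and all queries up to and including round $T_j$.

Condition on these blocks and assume $T_j<\infty$. From round $T_j$ until it reaches $\Ball_{j+1}$, the algorithm is a procedure querying the independent block $g_{j+1}$. Thus $T_{j+1}<T_j+M$ has probability at most $\pi$. By Markov's inequality, with probability at least $3/4$ this happens for at most $4\pi J$ of the indices $0\le j<J$. In that case $T_J\ge1+M(1-4\pi)J$. Lemma \ref{hit} now gives
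\begin{equation}\label{sum}
{\rm Rounds}(\varepsilon,\vartheta)\ge M(1-4\pi)J .
\end{equation}

For (a), use long blocks. Then $\pi=1/8$, and (\ref{J}) with $\varepsilon\le cL^{-3}$ gives $J\ge c\log(1/\varepsilon)$.

For (b), use short blocks with $D=\lceil800\log\vartheta\rceil$. For large $\Gamma_0$ we have $\kappa\le\kappa_0$ and $4\pi\le1/D$. Also $\log(1/\kappa)=\Gamma/d+\mathcal O(1)$, and therefore
\[
\frac{\log(1/\kappa)}{1-1/D}\le\frac{\Gamma+C}{d}.
\]
Since $\sigma\rho_0/\Lambda\ge c\kappa L^{-2}$, the maximality of $J$ gives $c\kappa^{J+2}\le L^2\varepsilon$. Inserting this in (\ref{sum}), which is trivial for $J\le0$, proves (b).
\end{proof}

\begin{remark}
For short blocks $G_J=\nabla\Psi$ with a smooth $\Psi$, and $f_0$ is the derivative of the functional $-\Psi(Qv)$. So, for the two eigenfunction errors, part (b) already holds for $C^\infty$ variational problems. Their higher derivatives are not uniformly bounded.
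\end{remark}

\section{Matching algorithm and its computational work}
In this section we show that the lower bounds are attained by a deterministic method which uses only load vectors and Assumptions A and S. We need the entropy estimate of Birman and Solomyak \cite{BS}: the unit ball of $V$ can be covered by $\vartheta$ balls of $L^2$-radius $C(\log2\vartheta)^{-1/d}$. After doubling the radius, the unit ball of any $V_k$ has such a cover with centers in $V_k$.

\begin{algorithm}\label{step}One Tabulation Step

Let $V_k\supset V_H$, $v_0\in V_k$ and $\rho>0$ be given.
\begin{enumerate}
\item Cover $\{v\in V_k:\|v-v_0\|_a\le\rho\}$ by $L^2$-balls of radius $C\rho(\log2\vartheta)^{-1/d}$ with centers $v_1,\dots,v_\vartheta\in V_k$. Evaluate $f$ at these centers on level $k$.
\item Return the pair $z=(\mu,v)$ from a minimizer of
\[
\Phi(z,i)=\|\Res_{f(v_i)}(z)\|_{V_k'}+L\|v-v_i\|_0
\]
over $z\in\U'(V_k)$ and $1\le i\le\vartheta$, where $f(v_i)$ is regarded as a constant map.
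\end{enumerate}
\end{algorithm}

\begin{theorem}\label{onestep}
Let Assumptions A and S hold. If $\|v_0-P_ku\|_a\le\rho$, the output of Algorithm \ref{step} satisfies
\[
\|z-(\lambda,P_ku)\|\le C_2L\big((\log2\vartheta)^{-1/d}\rho+h_k^2\big).
\]
\end{theorem}
\begin{proof}
Assumption A gives
\[
\|\Res_f(z)\|_{V_k'}\le\Phi(z,i)\le\|\Res_f(z)\|_{V_k'}+2L\|v-v_i\|_0 .
\]
Since $\|Au\|_0\le C$, Lemma \ref{basic} shows that $(\lambda,P_ku)\in\U'(V_k)$. Its residual on $V_k$ is at most $CL\|u-P_ku\|_0\le CLh_k^2$, and $P_ku$ lies in one of the covering balls. This bounds the minimum of $\Phi$, and (\ref{super}) completes the proof.
\end{proof}

\begin{algorithm}\label{full}Multilevel Scheme

Let $\vartheta=\lceil\exp((2C_2L)^d)\rceil$ and $p=\lceil\log_2(C_3L)\rceil$, where $C_3$ is a large constant. Start in $V_H$ with $v_0=P_{V_H}\phi_1$. On each level $k$ do the following.
\begin{enumerate}
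\item Set $\rho=C_3L^2h_k^2$ and apply Algorithm \ref{step} $p$ times. After each application, replace $v_0$ by the output function and $\rho$ by $\rho/2+C_2Lh_k^2$. Call the last output $(\lambda_k,u_k)$.
\item Pass to the next level with $v_0=P_{k+1}w_k$, where $w_k=A^{-1}(\lambda_ku_k-f(u_k))$. This takes one evaluation on level $k+1$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
Let $L\ge1$ and $0<\varepsilon\le cL^{-3}$. Then
\[
{\rm Work}(\varepsilon)\le
\begin{cases}
\exp(CL^d)\,\varepsilon^{-d/2}&\text{for the eigenvalue and $L^2$ errors},\\
\exp(CL^d)\,\varepsilon^{-d/2}+C\varepsilon^{-d}&\text{for the energy error}.
\end{cases}
\]
For all three errors and all $\vartheta\ge1$, we have ${\rm Rounds}(\varepsilon,\vartheta)\le\exp(CL^d)\log(1/\varepsilon)$. If $\Gamma\ge\Gamma_0$, then also
\[
{\rm Rounds}(\varepsilon,\vartheta)\le\frac{d\log(1/\varepsilon)}{\Gamma-C}+C .
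\]
\end{theorem}
\begin{proof}
We check by induction that each level of Algorithm \ref{full} starts with $\|v_0-P_ku\|_a\le C_3L^2h_k^2$. On the first level this follows from $LH\asymp1$. If it holds on level $k$, Theorem \ref{onestep} gives $\|(\lambda_k,u_k)-(\lambda,P_ku)\|\le(1+2C_2)Lh_k^2$. With Assumption A we obtain
\[
|\lambda_k-\lambda|+\|u_k-u\|_0\le CLh_k^2,\qquad\|w_k-u\|_a\le CL^2h_k^2 .
\]
These constants do not depend on $C_3$, so the induction closes for large $C_3$.

Stop at the first level $k$ with $CL^2h_k^2\le\varepsilon/2$. The work is at most $C(p\vartheta+1)N_k\le\exp(CL^d)\varepsilon^{-d/2}$. For the energy error, return $P_nw_k$, where $n\ge k$ is the first level with $h_n\le c\varepsilon$. This takes one more evaluation, of cost at most $N_k+C\varepsilon^{-d}$.

For the rounds, we stay on one sufficiently fine level and repeat Algorithm \ref{step}, starting from $v_0=P_k\phi_1$ and $\rho=r$. If $\alpha=C_2L(\log2\vartheta)^{-1/d}\le1/2$, all errors after $j$ rounds are at most $C\alpha^j+\varepsilon/2$. Since $\log(1/\alpha)\ge(\Gamma-C)/d$, the last estimate follows. With fewer nodes, we perform the $\exp(CL^d)$ evaluations of each halving step one after another.
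\end{proof}

\begin{remark}
The three statements of the introduction follow from Theorems \ref{work}, \ref{rounds} and \ref{upper} with $\varepsilon=h_n^2$ and $\varepsilon=h_n$. Multiplying $\varepsilon$ by a fixed power of $L$ does not change them. In particular, consider any implementation of the scheme of \cite{JXXX} that reaches the energy error $Ch_n$ on $\mathcal F_L$ for large $L$ and $n$. In the worst case it needs, on average over the levels, $\exp(c\dim V_H)$ successive evaluations per level. A good initial value therefore does not by itself make $\varpi$ small.
\end{remark}

\section{Concluding remarks}
We have determined the assembling work and the number of parallel rounds for a class of eigenvalue problems that satisfy the assumptions of the full multigrid method. The work is determined up to the constant in the exponent and, for the energy error, one fine load vector. For fixed $L$ and many nodes, the number of rounds is determined with its leading constant. It follows that removing the product $\varpi N_n$ from (\ref{source}) at the optimal eigenvalue accuracy requires information beyond Assumptions A, B1 and B2.

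The upper bounds count evaluations only, so the algorithms of Section 4 establish sharpness and are not proposed as practical solvers. The examples are nonlocal, and those with exponential cost are not claimed to be variational. The corresponding questions for pointwise nonlinearities, and for energy minimization with large $L$, are not settled here.

\end{document}
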